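# Sharp Generalization Bounds for Sequential Event Prediction with Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adjusted confidence algorithm of Rudin, Letham, Kogan and Madigan, which uses association rules to predict the next event in a sequence. Their main theorem bounds its generalization gap, with probability $1-\delta$, by a quantity of order $\sqrt{|A|/(\delta\gamma m\,p_{\min A})}$. Here $m$ is the sample size, $\gamma$ is a margin, $A$ is the set of allowed left-hand sides, and $p_{\min A}$ is the probability of the rarest one. We replace this by
$$\sqrt{\frac{\ln(1/\delta)}{2m}}+O\!\left(\frac{|A|+\ln(1/\delta)}{\gamma m}\right),$$
with explicit constants, for every sample size and every distribution. The first term is the one Hoeffding's inequality gives for an independent test set. In the second, $|A|$ can be replaced by a quantity computed from the data, which is only logarithmic in $|A|$ when all left-hand sides are frequent. We prove a matching lower bound for small margins and large rule sets. The upper bound rests on a notion of stability that measures a change in the sample relative to the support of each itemset.

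**Keywords:** statistical learning theory, algorithmic stability, association rules, sequence prediction, lower bounds

## 1. Introduction

A shopper fills an online basket one item at a time, and after every click the store tries to name the item that will come next. All it has to go on is a database of $m$ earlier baskets. Rudin, Letham, Kogan and Madigan (2012), hereafter RLKM, formalized this task as "sequential event prediction" and approached it with association rules such as *flour and eggs* $\to$ *sugar*. Their adjusted confidence algorithm scores each rule by a shrunken estimate of its conditional probability, and follows the best rule that applies.

The main guarantee for this algorithm is Theorem 3 of RLKM, and we know of no later improvement. It has three weaknesses. A single rare itemset can make it vacuous, through the factor $1/p_{\min A}$. Its dependence on $1/\delta$ is polynomial. Finally, the number of left-hand sides enters at the slow rate $1/\sqrt m$. The recent optimal bounds for uniformly stable algorithms do not remove these weaknesses, because one basket can change the score of a rare rule by a constant amount.

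We remove all three. The contributions are: 1) a distribution-free, exponential bound in which the number of left-hand sides is *added* to $\ln(1/\delta)$ and enters at rate $1/m$; 2) a data-dependent form of this bound that rewards large supports; 3) a general moment inequality from which both follow; 4) lower bounds which determine the worst-case gap up to absolute constants in a wide range of parameters. The new bound is smaller than that of RLKM whenever theirs is nontrivial, constants included.

Our proof starts from an idea of Nguyen-Cung and Nguyen (2026a), who read an exponential moment as the expected number of fixed points of a random map. In our setting the fixed points can be numerous. We single out a kind of fixed point of which there is never more than one, and bound the probability of being of that kind by a correlation inequality. This works however the itemsets overlap.

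Section 2 recalls the algorithm. Section 3 states the bounds and Section 4 proves them. Section 5 discusses related work, and Appendix A proves an auxiliary probability estimate.

## 2. The Adjusted Confidence Algorithm

Let $\mathcal X$ be a finite set of at least two items. A basket $z$ is a nonempty sequence of distinct items. The training set $S=(z_1,\dots,z_m)$ is drawn iid from a distribution $\mathcal D$ over baskets. We fix a family $A$ of itemsets, with $\varnothing\in A$. A rule $a\to b$ has $a\in A$ on the left and an item $b\notin a$ on the right.

For an itemset $a$, let $C_a(S):=\{i: a\subseteq z_i\}$. Its *support* is $\#a:=|C_a(S)|$. For $K\ge0$, the *adjusted confidence* of $a\to b$ is
$$f_{S,K}(a,b):=\frac{\#(a\cup b)}{\#a+K},$$
where $0/0:=0$. A rule *applies* to a partial basket $B$ if $a\subseteq B$ and $b\notin B$. The algorithm recommends the right-hand side of an applicable rule of largest adjusted confidence.

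The same algorithm performs binary classification. An example is then a pair $z=(x,y)$ of an itemset and a label, $a\subseteq z$ means $a\subseteq x$, and the right-hand side of a rule is a label.

## 3. Generalization

### 3.1 Notation

We use the losses of RLKM. A basket $z$ is scored at steps $t=0,\dots,T_z-1$, where $T_z$ is its length, reduced by one if it contains every item. At step $t$ the first $t$ items are known. An applicable rule is *correct* if its right-hand side is the next item, and *incorrect* otherwise. In classification there is one step, at which $x$ is known and $y$ is the correct answer.

Let $a^+\to b^+$ and $a^-\to b^-$ maximize $f_{S,K}$ among the correct and the incorrect rules, respectively. Our upper bounds hold however ties are broken. The two rules are compared using a reference parameter $K_r\ge0$, which gives the *margin*
$$\mu_{K_r}(S,z,t):=f_{S,K_r}(a^+,b^+)-f_{S,K_r}(a^-,b^-).$$
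For $\gamma>0$ let $c_\gamma(y):=\min\{1,\max\{0,1-y/\gamma\}\}$, and define
$$\ell_{\gamma,K_r}(S,z):=\frac1{T_z}\sum_{t=0}^{T_z-1}c_\gamma\big(\mu_{K_r}(S,z,t)\big),$$
$$\mathrm{TrueErr}_\gamma:=\mathbb E_{z\sim\mathcal D}\,\ell_{\gamma,K_r}(S,z),\qquad \mathrm{EmpErr}_\gamma:=\frac1m\sum_{i=1}^m\ell_{\gamma,K_r}(S,z_i).$$
$\mathrm{TrueErr}$ is defined like $\mathrm{TrueErr}_\gamma$, with $\mathbb 1_{[y\le0]}$ in place of $c_\gamma(y)$. Thus $\mathrm{TrueErr}\le\mathrm{TrueErr}_\gamma$. We write
$$\mathrm{Gap}:=\mathrm{TrueErr}-\mathrm{EmpErr}_\gamma .$$

Let $\mathcal A$ consist of the $a\in A$ with $\mathbb P(a\subseteq z)>0$, and let $p_{\min A}$ be the least of these probabilities. Theorem 3 of RLKM states that with probability at least $1-\delta$,
$$\mathrm{Gap}\le\sqrt{\frac1\delta\left[\frac1{2m}+6\beta_0+O\!\left(\frac1{m^2}\right)\right]},\tag{1}$$
where
$$\beta_0:=\frac{2|\mathcal A|}{\gamma}\left[\frac1{(m-1)p_{\min A}+K}+\frac{|K_r-K|\frac m{m+K}}{(m-1)p_{\min A}+K_r}\right].$$

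Our bounds use three quantities that can be read off the training set. Let $A_S:=\{a\in A:\#a\ge1\}$, and put
$$N_S:=|A_S|,\qquad W_S:=\frac1m\sum_{i=1}^m\ \max_{a\in A,\ a\subseteq z_i}\frac{m+K}{\#a+K},\qquad d_S:=\min_{L=0,1,2,\dots}\big(LW_S+2^{-L}N_S\big).$$
So $N_S$ counts the observed left-hand sides, and $W_S$ is the average inverse frequency of the rarest left-hand side in a basket. We call $d_S$ the *effective number of left-hand sides*. Almost surely,
$$1\le W_S\le N_S\le|\mathcal A|,\qquad d_S\le\min\left\{N_S,\ W_S\log_2\frac{4N_S}{W_S}\right\}.\tag{2}$$
To see that $W_S\le N_S$, replace the maximum by a sum and use $\frac{\#a}{\#a+K}\le\frac m{m+K}$. For the bounds on $d_S$, take $L=0$ and $L=\lceil\log_2(N_S/W_S)\rceil$.

### 3.2 Generalization Analysis for All $m$

**Theorem 1** *(Generalization Bound for Adjusted Confidence, All $m$)*
*Let $m\ge1$, $K,K_r\ge0$, $\gamma>0$ and $0<\delta<1$. Define*
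$$\eta:=\frac{|K_r-K|\,m}{m+K_r},\qquad \beta_S:=\frac{9d_S+4\eta W_S}{\gamma(m+K)}.$$
*The following hold for sequential event prediction and for classification.*

*(i) With probability at least $1-\delta$,*
$$\mathrm{TrueErr}_\gamma\le\mathrm{EmpErr}_\gamma+\sqrt{\frac{\ln(1/\delta)}{2m}}+\beta_S+\frac{12\ln(1/\delta)}{\gamma(m+K)}.$$
*The last term may be omitted if $\ln(1/\delta)\le\gamma^2m/1152$. The same statement holds with $\mathrm{TrueErr}_\gamma$ and $\mathrm{EmpErr}_\gamma$ interchanged.*

*(ii) For each fixed $0<\lambda\le\min\{1,\gamma/12\}$, with probability at least $1-\delta$,*
$$\mathrm{TrueErr}_\gamma\le(1+\lambda)\left(\mathrm{EmpErr}_\gamma+\beta_S+\frac{\ln(1/\delta)}{\lambda m}\right).$$

Neither the number of items nor the length of the baskets appears. In terms of the parameters in (1), we obtain the following.

**Corollary 2** *(Bounds in Terms of $|\mathcal A|$ and $p_{\min A}$)*

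*(i) With probability at least $1-\delta$,*
$$\mathrm{Gap}\le\sqrt{\frac{\ln(1/\delta)}{2m}}+\frac{(9+4|K_r-K|)\,|\mathcal A|+12\ln(1/\delta)}{\gamma(m+K)}.$$

*(ii) If $mp_{\min A}\ge8\ln(|\mathcal A|/\delta)$, then with probability at least $1-2\delta$,*
$$\mathrm{Gap}\le\sqrt{\frac{\ln(1/\delta)}{2m}}+\frac{18\log_2(4|\mathcal A|)+8|K_r-K|}{\gamma(mp_{\min A}+K)}+\frac{12\ln(1/\delta)}{\gamma(m+K)}.$$

Bound (1) requires $\gamma m$ to exceed the *product* of $|\mathcal A|$ and $1/p_{\min A}$, for fixed $K$ and $K_r$. Corollary 2 shows that, up to a logarithm, it is enough to exceed the *smaller* of the two.

**Note 1** *(on constants):* Theorem 1(i) implies (1), without the $O(1/m^2)$ term, for all values of the parameters. We check this in Section 4. For a numerical comparison, take $m=10^7$, $|\mathcal A|=1000$, $\gamma=0.1$, $\delta=0.01$ and $K=K_r=1$. Then (1) exceeds $1$ whatever $p_{\min A}$ is, while Corollary 2(i) gives $\mathrm{Gap}<0.01$.

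**Note 2** *(on small training error):* If $K=K_r$, $\gamma\le1$ and $\mathrm{EmpErr}_\gamma=0$, then part (ii) with $\lambda=\gamma/12$ bounds the true error by $O\big((d_S+\ln(1/\delta))/(\gamma m)\big)$.

Theorem 1 uses only one property of the algorithm. For training sets $S,S'$ of size $m$, let $I:=\{i:z_i\ne z_i'\}$ and
$$\rho(S,S'):=\max\left\{\max_{a\in A_S}\frac{|I\cap C_a(S)|}{|C_a(S)|+K},\ \max_{a\in A_{S'}}\frac{|I\cap C_a(S')|}{|C_a(S')|+K}\right\}.$$
For $K=0$, this is the largest fraction of any itemset's support that has been replaced. We say that a loss $\ell(S,z)\in[0,1]$ has *support stability* $\Lambda>0$ if
$$|\ell(S,z)-\ell(S',z)|\le\Lambda\,\rho(S,S')\quad\text{for all }S,S',z.$$

**Theorem 3** *(Moment Inequality for Support Stability)*
*If $\ell$ has support stability $\Lambda$ and $0<\lambda\le\frac{m+K}{4\Lambda m}$, then*
$$\mathbb E_{S\sim\mathcal D^m}\left[\exp\left(-\frac{3\lambda\Lambda m\,d_S}{m+K}\right)\prod_{i=1}^m\frac{e^{-\lambda\ell(S,z_i)}}{\mathbb E_{z\sim\mathcal D}\,e^{-\lambda\ell(S,z)}}\right]\le1.$$

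If $\ell$ did not depend on $S$, the product would have mean exactly one. The first factor is thus the whole cost of training and testing on the same data.

### 3.3 Lower Bounds

The lower bounds concern $\mathrm{Gap}$ itself, in which the true error is measured by the 0-1 loss.

**Theorem 4** *(Lower Bounds for Sequential Event Prediction)*
*There is an absolute constant $0<c\le1/4$ such that, in each case below, some sequential event prediction problem $(\mathcal X,A,\mathcal D)$ has the stated properties.*

*(i) Let $K=K_r\ge0$, $\gamma\le c/(K+1)^2$, $N\ge1/(c\gamma)$ and $m\ge N/\gamma$. Then $|A|\le N$, and with probability at least $9/10$,*
$$\mathrm{Gap}\ge\frac{N}{36\gamma m}.$$

*(ii) Let $K=0$, $K_r\ge1$, $\gamma\le c$, $N\ge4$ and $m\ge K_rN/\gamma$. Then $|A|\le N$, and when ties are broken by a suitable fixed ordering of the rules, with probability at least $9/10$,*
$$\mathrm{Gap}\ge\frac{K_rN}{196\gamma m}.$$

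*(iii) Let $K=K_r\le m$, $\gamma\le1/4$, $m\ge1/c$ and $e^{-m}\le\delta\le1/4$. Then $A=\{\varnothing\}$, and with probability greater than $\delta$,*
$$\mathrm{Gap}\ge c\sqrt{\ln(1/\delta)/m}.$$

**Corollary 5** *(The Worst-Case Gap)*
*Assume the conditions of Theorem 4(i), and let $e^{-N}\le\delta\le1/4$. Consider the least number that bounds $\mathrm{Gap}$ with probability at least $1-\delta$ in every sequential event prediction problem with $|A|\le N$. It lies within absolute constant factors of*
$$\frac N{\gamma m}+\sqrt{\frac{\ln(1/\delta)}m}.$$

**Note 3** *(on classification versus sequences):* RLKM show that max-score classifiers have VC dimension $|A|$, so in classification the gap is small as soon as $|A|/m$ is small. This fails for sequences. Theorem 4(i) with $m=\lceil N/\gamma\rceil$ gives a constant gap although $|A|/m\le\gamma$ is arbitrarily small.

### 3.4 Summary of Bounds

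The results say that: 1) rare itemsets do not obstruct generalization; 2) the term of order $1/\sqrt m$ is independent of the rule set and the margin; 3) large supports reduce the cost of the rule set from linear to logarithmic; 4) each of the terms $|A|/(\gamma m)$, $|K_r-K||A|/(\gamma m)$ and $\sqrt{\ln(1/\delta)/m}$ is needed in general.

## 4. Proofs

We first establish support stability (Lemmas 6 and 7). We then prove an estimate for overlapping supports (Lemma 8) and deduce Theorems 3 and 1. The lower bounds come last. We use the following standard facts.

- *Gumbel-max identity* (see Yellott, 1977). If $G_z$ are finitely many independent standard Gumbel variables and $w_z>0$, then $z_0$ is the unique maximizer of $\ln w_z+G_z$ with probability $w_{z_0}/\sum_zw_z$.
- *Harris's inequality* (Harris, 1960). If $E_1,\dots,E_N$ are increasing events determined by independent real random variables, then $\mathbb P(\bigcap_jE_j)\ge\prod_j\mathbb P(E_j)$.
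- *Hoeffding's lemma.* If $0\le Y\le1$, then $\ln\mathbb Ee^{-\lambda Y}\le-\lambda\mathbb EY+\lambda^2/8$.

The first lemma is a version of Lemma 12 of RLKM in which any number of baskets may change.

**Lemma 6** *(Replacing Many Baskets)* *For every rule $a\to b$,*
$$|f_{S,K}(a,b)-f_{S',K}(a,b)|\le\rho(S,S').$$

**Proof** Write $\rho=\rho(S,S')$, $k=|I\cap C_a(S)|$, $k'=|I\cap C_a(S')|$ and $s=|C_a(S)\setminus I|+K$. The two scores have denominators $s+k$ and $s+k'$. If $s=0$, then either $k=k'=0$ and both scores vanish, or $\rho=1$.

Suppose $s>0$. Let $x$ be the number of indices outside $I$ whose basket contains $a\cup b$. Put $\phi=x/s\in[0,1]$, $r=k/(s+k)$ and $r'=k'/(s+k')$. Then $r,r'\le\rho$, and
$$f_{S,K}(a,b)-f_{S',K}(a,b)\le\frac{x+k}{s+k}-\frac x{s+k'}=r(1-\phi)+r'\phi\le\rho.$$
Exchanging $S$ and $S'$ finishes the proof. ■

When $K_r\neq K$, the loss can jump as the maximizing rule changes. We therefore bound it by stable losses. Let $\psi(n):=\min\{1,2\eta/(n+K)\}$, where $x/0:=\infty$ for $x>0$, and define
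$$\pi(S,z):=\frac1\gamma\max_{a\in A,\ a\subseteq z}\psi(\#a),$$
$$\ell^+:=\min\{1,\ \ell_{\gamma,K}+\pi\},\qquad \ell^-:=\min\{1,\ 1-\ell_{\gamma,K}+\pi\}.$$

**Lemma 7** *(Stable Envelopes)*

*(I) $|\ell_{\gamma,K_r}-\ell_{\gamma,K}|\le\pi$.*

*(II) $\frac1m\sum_i\pi(S,z_i)\le\frac{2\eta W_S}{\gamma(m+K)}$.*

*(III) Both $\ell^+$ and $\ell^-$ have support stability $3/\gamma$.*

**Proof** If $\#a=0$, then $f_{S,K_r}(a,b)=f_{S,K}(a,b)=0$. Otherwise
$$|f_{S,K_r}(a,b)-f_{S,K}(a,b)|=\frac{\#(a\cup b)}{\#a+K_r}\cdot\frac{|K_r-K|}{\#a+K}\le\frac\eta{\#a+K}.$$
The margins $\mu_{K_r}$ and $\mu_K$ are computed from the same two rules, whose left-hand sides lie in $z$. Margins are at most $1$, and $|c_\gamma(y)-c_\gamma(y')|\le\min\{1,|y-y'|\}/\gamma$ for $y,y'\le1$. This gives (I). Part (II) follows from the definition of $W_S$.

For (III), observe that $\mu_K$ is a difference of two maxima of $f_{S,K}$, taken over sets of rules that do not depend on $S$. By Lemma 6 it changes by at most $2\rho$ between $S$ and $S'$. Hence $\ell_{\gamma,K}$ changes by at most $2\rho/\gamma$.

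Now let $a$ have supports $n<n'$ in $S$ and $S'$; the other case is symmetric. We have $n'-n\le|I\cap C_a(S')|$ and $\psi(n')\ge\psi(n)\frac{n+K}{n'+K}$. Since $\psi\le1$,
$$0\le\psi(n)-\psi(n')\le\frac{n'-n}{n'+K}\le\rho.$$
So $\pi$ changes by at most $\rho/\gamma$. Truncation at $1$ does not increase differences. ■

For $a\in A_S$ put $\nu_a:=m(\#a+K)/(m+K)$, and note that $\nu_a\ge\#a$. Given $\epsilon>0$, call a vector $(v_1,\dots,v_m)$ *secure for $S$* if
$$\max_{i\in F}v_i>\frac{\epsilon|F|}{\nu_a}\quad\text{for every }a\in A_S\text{ and every nonempty }F\subseteq C_a(S).\tag{3}$$
Increasing the coordinates of a secure vector keeps it secure. All its coordinates are positive, because $\varnothing\in A_S$.

**Lemma 8** *(Probability of a Secure Vector)* *Fix $S$ and $0<\epsilon\le1/2$. A vector $V$ of $m$ independent exponential variables of mean one is secure for $S$ with probability at least $\exp(-\frac32\epsilon d_S)$.*

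**Proof** Fix an integer $L\ge0$. Let $w_i:=\max\{1/\nu_a: a\in A,\ a\subseteq z_i\}$, so that $\sum_iw_i=W_S$. The event that $V_i>\epsilon Lw_i$ for all $i$ has probability $e^{-\epsilon LW_S}$. Condition on it. By memorylessness, the variables $U_i:=V_i-\epsilon Lw_i$ are again independent exponentials of mean one.

Suppose that (3) fails for $a$ and a set $F$ of size $k$. For $i\in F$ we have $w_i\ge1/\nu_a$, and so $0<U_i\le\epsilon(k-L)/\nu_a$. Hence $k>L$, and the following event occurs:
$$B_a:=\left\{\text{for some }k>L,\text{ at least }k\text{ indices }i\in C_a(S)\text{ have }U_i\le\frac{\epsilon(k-L)}{\#a}\right\}.$$
Lemma 9 in Appendix A gives $\mathbb P(B_a)\le\epsilon^{L+1}$. The complement of each $B_a$ is increasing in $U$. By Harris's inequality, and since $1-x\ge e^{-3x/2}$ on $[0,1/2]$,
$$\mathbb P(V\text{ is secure})\ge e^{-\epsilon LW_S}\big(1-\epsilon^{L+1}\big)^{N_S}\ge\exp\left(-\tfrac32\epsilon\,(LW_S+2^{-L}N_S)\right).$$
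Now optimize over $L$. ■

**Proof** *(Of Theorem 3)* Let $\mathcal Z$ be the finite set of examples of positive probability, and let $\epsilon:=2\lambda\Lambda m/(m+K)\le1/2$. Draw independent standard Gumbel variables $G_{i,z}$ for $1\le i\le m$ and $z\in\mathcal Z$. These are the only source of randomness in this proof, and the same variables serve for all training sets. For each $S=(z_1,\dots,z_m)\in\mathcal Z^m$ define
$$H_i^S(z):=\ln\mathcal D(z)-\lambda\ell(S,z)+G_{i,z},\qquad V_i^S:=H_i^S(z_i)-\max_{z\ne z_i}H_i^S(z),$$
where an empty maximum is $-\infty$. Let $E_S$ be the event that $V^S$ is secure for $S$. On this event, $S$ is a fixed point of the random map $S\mapsto(\operatorname{argmax}_zH_i^S(z))_{i\le m}$.

*The events $E_S$ are pairwise disjoint.* Suppose that $E_S$ and $E_{S'}$ both occur, with $S\ne S'$. Let $I=\{i:z_i\neq z_i'\}$ and $\rho=\rho(S,S')$, which is positive since $\varnothing\in A$. For $i\in I$, the Gumbel variables and the terms $\ln\mathcal D$ cancel in the following sum:
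$$\begin{aligned}V_i^S+V_i^{S'}&\le H_i^S(z_i)-H_i^S(z_i')+H_i^{S'}(z_i')-H_i^{S'}(z_i)\\&=\lambda\big[\ell(S',z_i)-\ell(S,z_i)\big]+\lambda\big[\ell(S,z_i')-\ell(S',z_i')\big]\ \le\ 2\lambda\Lambda\rho.\end{aligned}$$
Both summands on the left are positive, so each is at most $2\lambda\Lambda\rho$. By symmetry, we may assume that the maximum defining $\rho$ is attained on the side of $S$, at some $a\in A_S$. Then $F:=I\cap C_a(S)$ is nonempty and
$$\max_{i\in F}V_i^S\le\frac{2\lambda\Lambda|F|}{|C_a(S)|+K}=\frac{\epsilon|F|}{\nu_a}.$$
This contradicts (3).

*A lower bound on $\mathbb P(E_S)$.* Fix $S$ and put
$$q_i:=\frac{\mathcal D(z_i)\,e^{-\lambda\ell(S,z_i)}}{\mathbb E_z\,e^{-\lambda\ell(S,z)}}.$$
The variables $V_1^S,\dots,V_m^S$ are independent. For $v\ge0$, apply the Gumbel-max identity with the weight of $z_i$ multiplied by $e^{-v}$:
$$\mathbb P(V_i^S>v)=\frac{q_ie^{-v}}{q_ie^{-v}+1-q_i}\ge q_ie^{-v},$$
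with equality at $v=0$. So all the $V_i^S$ are positive with probability $\prod_iq_i$. Given this, they are independent, and each stochastically dominates an exponential variable of mean one. Since being secure is an increasing property, Lemma 8 gives
$$\mathbb P(E_S)\ge e^{-\frac32\epsilon d_S}\prod_{i=1}^mq_i.$$

Sum this over $S\in\mathcal Z^m$. By disjointness, the left sides add up to at most $1$. The right sides add up to the expectation in the theorem. ■

**Proof** *(Of Theorem 1)* Write $\tau:=\ln(1/\delta)$ and $\lambda_0:=\gamma(m+K)/(12m)$, so that $\lambda_0\ge\gamma/12$. Let $R:=\mathbb E_z\ell^+(S,z)$. By Lemma 7(I), $\ell_{\gamma,K_r}\le\ell^+\le\ell_{\gamma,K_r}+2\pi$. With Lemma 7(II), this gives
$$\mathrm{TrueErr}_\gamma\le R,\qquad\frac1m\sum_i\ell^+(S,z_i)\le\mathrm{EmpErr}_\gamma+\frac{4\eta W_S}{\gamma(m+K)}.$$
Fix $0<\lambda\le\lambda_0$. Apply Theorem 3 to $\ell^+$ with $\Lambda=3/\gamma$, use Markov's inequality, and take logarithms. With probability at least $1-\delta$,
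$$-\frac1\lambda\ln\mathbb E_ze^{-\lambda\ell^+(S,z)}\le\mathrm{EmpErr}_\gamma+\beta_S+\frac\tau{\lambda m}.\tag{4}$$

By Hoeffding's lemma, the left side is at least $R-\lambda/8$. Choose $\lambda=\min\{\sqrt{8\tau/m},\lambda_0\}$. If the first value is the minimum, as it is when $\tau\le\gamma^2m/1152$, then $\lambda/8+\tau/(\lambda m)=\sqrt{\tau/(2m)}$. Otherwise $\lambda/8\le\sqrt{\tau/(8m)}$ and $\tau/(\lambda m)=12\tau/(\gamma(m+K))$. This proves the inequality in (i). The reversed inequality follows in the same way from $1-\ell_{\gamma,K_r}\le\ell^-\le1-\ell_{\gamma,K_r}+2\pi$.

For (ii), we have $e^{-\lambda y}\le1-\lambda(1-\lambda/2)y$ for $y\in[0,1]$. So the left side of (4) is at least $(1-\lambda/2)R$. Finally, $(1-\lambda/2)^{-1}\le1+\lambda$ for $\lambda\le1$. ■

**Proof** *(Of Corollary 2)* Part (i) follows from Theorem 1(i), (2) and $\eta\le|K_r-K|$. For (ii), the Chernoff bound shows that every $a\in\mathcal A$ has $\#a\ge mp_{\min A}/2$, except with probability at most $|\mathcal A|e^{-mp_{\min A}/8}\le\delta$. On that event $W_S\le2(m+K)/(mp_{\min A}+K)$. Also $d_S\le W_S\log_2(4|\mathcal A|)$ by (2). Substitute both into $\beta_S$. ■

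**Proof** *(Of Note 1)* Let $x=1/(2m\delta)$, $y=6\beta_0/\delta$ and $\tau=\ln(1/\delta)$. We may assume $x+y\le1$, since otherwise (1) is trivial. As $(m-1)p_{\min A}\le m$,
$$\beta_0\ge\frac{2(1+\eta)|\mathcal A|}{\gamma(m+K)}.$$
Hence $\beta_S\le\frac92\beta_0$ and $12\tau/(\gamma(m+K))\le6\beta_0\tau$. The three terms added to $\mathrm{EmpErr}_\gamma$ in Theorem 1(i) therefore total at most
$$\sqrt{\tau e^{-\tau}x}+\left(\tfrac34+\tau\right)e^{-\tau}y\le e^{-1/2}\sqrt x+e^{-1/4}\sqrt y<\sqrt{x+y}.$$
The last step uses the Cauchy–Schwarz inequality and $e^{-1}+e^{-1/2}<1$. ■

The first two lower bounds share a mechanism. Each basket omits one item from a large pool. For a fresh basket, the omitted item has usually never been omitted before, so the algorithm keeps recommending it and is always wrong. A training basket has lowered the score of its own omitted item, by just enough to let correct rules through.

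**Proof** *(Of Theorem 4)* Asymptotic notation refers to the limit $c\to0$, uniformly over the permitted parameters.

*The common construction for (i) and (ii).* We will choose a real number $n\to\infty$ and an integer $J\ge1$. Put $M=\lceil100n\rceil$ and $\theta=nJ/m$. Each *group* $j\le J$ has its own marker item $g_j$ and pool items $b_{j,1},\dots,b_{j,M}$. There are three kinds of basket.

- With probability $\theta$ the basket is *regular*. It has a uniformly random index $(j,h)$, with $j\le J$ and $h\le M$. It begins with $g_j$, and contains every pool item of group $j$ except $b_{j,h}$. Its other items are specified below.
- In case (i) only, with probability at most $0.01\theta$, it is a *spoiler*, described below.
- Otherwise it is a *filler*: a single item, uniform over $m^3$ items that appear nowhere else.

Let $n_j:=\#g_j$, which is binomial with mean $n$. Call group $j$ *good* if $0.98n\le n_j\le1.02n$ and:

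- (G1) every training basket of the group has margin at least $\gamma$ in at least a third of its steps;
- (G2) every basket of the group whose index $(j,h)$ does not occur in $S$ has margin at most $0$ in every step.

Step $0$ of (G2) always holds. Indeed, only rules with empty left side apply at that step, and $\#b_{j,h}=n_j=\#g_j$.

Suppose at least $0.99J$ groups are good. By (G1),
$$1-\mathrm{EmpErr}_\gamma\ge\tfrac13(0.99)(0.98)\,\theta\ge0.32\,\theta.$$
A fresh basket can have a positive margin only in four cases. Its group may not be good, which has probability at most $0.01\theta$. Its group may be good and its index occur in $S$, which has probability at most $1.02n\theta/M\le0.02\theta$. It may be a spoiler, which has probability at most $0.01\theta$. Or it may be a filler that occurs in $S$, which has probability at most $m^{-2}\le0.01\theta$. So $1-\mathrm{TrueErr}\le0.05\theta$, and
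$$\mathrm{Gap}\ge\theta/4.\tag{5}$$
It remains to complete each construction so that at least $0.99J$ groups are good with probability $1-o(1)$.

*Case (i).* Let $n=1/(3\gamma)$, $J=\lfloor N/2\rfloor$ and $\xi=1/(100(K+1))$. The hypotheses give $\theta\le1/6$, $\xi^2n\to\infty$ and $J/n\to\infty$. In particular, $(K+1)/n=o(\xi)$ and $1/J=o(\xi)$.

Introduce $2M$ *cues* $u_k^s$, for $k\le M$ and $s\in\{0,1\}$, each with a *partner* $v_k^s$. These items are shared by all groups. A regular basket consists of $g_j$, then its $M-1$ pool items, and then
$$u_1^{s_1},v_1^{s_1},\dots,u_M^{s_M},v_M^{s_M},$$
where $s_1,\dots,s_M$ are independent fair bits. Its length is $3M$. The spoiler consists of the $2M$ cues and has probability $(K+\frac12)J/(2m)=o(\theta)$. Let $A$ consist of $\varnothing$, the single markers and the single cues. Then $|A|=1+J+2M\le N$.

Let $\sigma$ be the number of spoilers in $S$. Each of the following holds with probability $1-o(1)$.

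(a) *The ratio $\frac{\sigma+K}{(K+1/2)J/2}$ lies in $[1-\xi,1+\xi]$, and so does $\frac{\#u+K}{nJ/2}$ for every cue $u$.* These ratios have means $1+o(\xi)$. Their variances are $O(1/J)$ and $O(1/(nJ))$, respectively. By Chebyshev's inequality and a union bound, the failure probability is $O(1/(\xi^2J))$.

(b) *Every rule with $\varnothing$ or a cue on the left has score at most $3/4$, except for rules from a cue to its own partner.* For $\varnothing$, with probability $1-o(1)$ the fillers in $S$ are distinct, and the other baskets, whose expected number is at most $m/5$, number at most $3m/4$. Next, let $u$ be a cue and $b$ any other item except its partner. Then $\#(u\cup b)$ is binomial with mean at most $nJ/4+(K+\frac12)J/2\le0.3nJ$. It exceeds $0.37nJ$ with probability $e^{-\Omega(nJ)}$, and only $O(n^2J)$ of these counts can be nonzero. By (a), $\#u+K\ge0.495nJ$, and $0.37/0.495<3/4$.

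(c) *At least $0.99J$ groups are typical, meaning that $(n_j+K)/n\in[1-\xi,1+\xi]$ and every cue occurs in some training basket of the group.* A given group is atypical with probability at most $O(1/(\xi^2n))+2Me^{-n/2}=o(1)$. Now apply Markov's inequality.

Assume (a)–(c), and let $j$ be typical. A rule from a cue $u$ to its partner has score $1-(\sigma+K)/(\#u+K)$. Using $(K+1)\xi=0.01$, we obtain these bounds.

| Rule | Score |
|---|---|
| $g_j\to b$, with $b$ in every training basket of group $j$ | $\frac{n_j}{n_j+K}\ge1-\frac{K+0.02}n$ |
| a cue to its own partner | between $1-\frac{K+0.53}n$ and $1-\frac{K+0.47}n$ |
| $g_j\to b$, for any other $b$ | at most $\frac{n_j-1}{n_j+K}\le1-\frac{K+0.99}n$ |
| any other rule from $\varnothing$ or a cue | at most $\frac34\le1-\frac{K+0.99}n$ |

The table covers every rule that can apply to a basket of group $j$. If $(j,h)$ does not occur in $S$, then $g_j\to b_{j,h}$ belongs to the first row. It is applicable and incorrect at every step $t\ge1$, and no applicable rule scores higher. This proves (G2).

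Now take a training basket of group $j$, at one of the $M$ steps where a partner comes next. There is a correct rule in the second row. No incorrect rule is in that row, because the partners of earlier cues have been revealed. No incorrect rule is in the first row either. Indeed, the only unrevealed pool item of the group is missing from this very basket. Also, every cue and partner is missing from some training basket of the group, since the opposite cue occurs there. The margin is therefore at least $0.46/n\ge\gamma$, which proves (G1).

So typical groups are good, and (5) gives $\mathrm{Gap}\ge J/(12\gamma m)\ge N/(36\gamma m)$.

*Case (ii).* Let $n=K_r/(7\gamma)$ and $J=\lfloor N/4\rfloor$. Then $n\ge K_r$, $J\ge N/7$ and $\theta\le1/28$. Give each group further items $g_j^0,g_j^1,v_{j,1},\dots,v_{j,M},v_j^*$. A regular basket consists of $g_j$, then $g_j^s$ for a fair bit $s$, then its $M-1$ pool items, and then $v_{j,1},\dots,v_{j,M},v_j^*$. Its length is $2M+2\le3M$. Let $A$ consist of $\varnothing$ and the single items $g_j,g_j^0,g_j^1$, so that $|A|=1+3J\le N$.

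Break ties by preferring first the rules $g_j\to b_{j,h}$, next the rules $g_j^s\to v_j^*$, next the rules $g_j\to v_{j,k}$, and then all others.

Call group $j$ typical if both counts $n_j^s:=\#g_j^s$ lie in $[0.49n,0.51n]$. By Chebyshev's and Markov's inequalities, at least $0.99J$ groups are typical with probability $1-o(1)$. Let $j$ be typical.

If $(j,h)$ does not occur in $S$, then at every step $t\ge1$ the selected incorrect rule is of the first kind and has confidence $1$. Its reference score is $n_j/(n_j+K_r)$. No item of the basket has support above $n_j$, so no correct rule has a larger reference score. This proves (G2).

Take a training basket with index $(j,h)$ and bit $s$, at a step where some $v_{j,k}$ comes next. The only applicable rule of the first kind is $g_j\to b_{j,h}$, and its confidence is below $1$. The selected rules are thus $g_j\to v_{j,k}$ and $g_j^s\to v_j^*$, both of confidence $1$. The margin is
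$$\frac{n_j}{n_j+K_r}-\frac{n_j^s}{n_j^s+K_r}=\frac{K_r\,n_j^{1-s}}{(n_j+K_r)(n_j^s+K_r)}\ge\frac{0.49K_r}{(2.02)(1.51)\,n}\ge\gamma.$$
This proves (G1). By (5), $\mathrm{Gap}\ge K_rJ/(28\gamma m)\ge K_rN/(196\gamma m)$.

*Case (iii).* Let $\mathcal X=\{u,v\}$. The basket is $(u)$ with probability $3/4$, and $(v)$ otherwise. If $\#v\le m/4$, then the margin on $(u)$ is $(m-2\#v)/(m+K)\ge1/4\ge\gamma$, and the margin on $(v)$ is negative. In that case $\mathrm{Gap}=1/4-\#v/m$.

The reverse Chernoff bound of Klein and Young (2015) gives
$$\mathbb P\big(\#v\le(1-s)m/4\big)\ge e^{-9s^2m/4}\quad\text{when }0<s\le\tfrac12\text{ and }s^2m\ge12.$$
For $54\le\ln(1/\delta)\le m$, take $s^2=2\ln(1/\delta)/(9m)$. Then $\mathrm{Gap}\ge s/4$ with probability at least $\sqrt\delta>\delta$. For $\ln(1/\delta)<54$, the central limit theorem gives $\mathbb P(\#v\le m/4-0.1\sqrt m)>1/4\ge\delta$ once $m$ is large. Both bounds suffice when $c$ is small. ■

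**Proof** *(Of Corollary 5)* Since $\ln(1/\delta)\le N$, Corollary 2(i) gives the upper bound $\sqrt{\ln(1/\delta)/(2m)}+21N/(\gamma m)$. The assumptions imply $m\ge N$ and $m\ge(K+1)^2/c$, so both (i) and (iii) of Theorem 4 apply. The larger of their two lower bounds is at least half their sum. ■

## 5. Related Works

**Association Rules**

Association rules go back to Agrawal et al. (1993). The model, algorithm and losses used here are those of RLKM, as is the observation that large support yields stability. The conference and journal versions of their work are Rudin et al. (2011, 2013). Their small-sample bounds for adjusted confidence do not involve $|A|$, but do not tend to zero as $m$ grows with $K$ fixed.

Riondato and Upfal (2014) study uniform estimation of supports and confidences, and Tosh and Hsu (2022) give uniform bounds for conditional averages over overlapping groups. Such estimates have errors of order $1/\sqrt{\#a}$, whereas supports enter Theorem 1 through $1/(\#a+K)$.

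**Algorithmic Stability**

Bound (1) comes from the pointwise hypothesis stability theorem of Bousquet and Elisseeff (2002). Under *uniform* stability $\beta$, the work of Feldman and Vondrák (2019) and Bousquet et al. (2020) led to the bound $O(\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/m})$ of Nguyen-Cung and Nguyen (2026a). That bound is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). Abou-Moustafa and Szepesvári (2019) and Yuan and Li (2023) obtain exponential bounds under $L_q$ stability.

These results do not give Theorem 1. A rule supported by one basket has score $1/(1+K)$, which falls to zero when that basket is replaced. So the uniform stability of the algorithm does not decay with $m$. If that basket has probability $1/m$, such a change occurs with probability of order $1/m$, and the $L_q$ stability is no better than order $m^{-1/q}$.

**Probabilistic Tools**

The closest argument to ours is that of Nguyen-Cung and Nguyen (2026a), from which we take the idea of counting fixed points. They work on the discrete cube, and bound the expected count by a constant using its second factorial moment. The new steps here are the uniqueness of secure fixed points and the estimate of their probability in Lemma 8. Together these make the complexity term additive and allow it to depend on the data. Normalizing by the Laplace transform, as in Theorem 3, is familiar from PAC-Bayesian analysis (Catoni, 2007). The case $L=0$ of Lemma 9 is a form of the ballot-type theorem of Daniels (1945), and our proof adapts its usual reverse martingale argument.

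## 6. Conclusion

The margin training error of the adjusted confidence algorithm, evaluated with $K_r=K$, obeys the same bound as an independent test error, up to a correction of order $(d_S+\ln(1/\delta))/(\gamma m)$. The correction can be computed from the supports in the training set, and it needs no assumption on the probabilities of itemsets. In the range of Corollary 5, the resulting worst-case rate is optimal.

We have not shown optimality outside that range, or for classification. In particular, we do not know whether the term $\ln(1/\delta)/(\gamma m)$ is needed when $\ln(1/\delta)$ greatly exceeds both $|A|$ and $\gamma^2m$, or whether $d_S$ can be replaced by a constant multiple of $W_S$.

## Appendix A. A Ballot Estimate

**Lemma 9** *Let $U_1,\dots,U_n$ be independent exponential variables of mean one, and let $Y(t):=|\{i:U_i\le t\}|$. For every integer $L\ge0$ and every $0<\epsilon<1$,*
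$$\mathbb P\left(Y\!\left(\frac{\epsilon(k-L)}n\right)\ge k\ \text{ for some }k\in\{L+1,\dots,n\}\right)\le\epsilon^{L+1}.$$

**Proof** We may assume $n>L$. For $t>0$ put $\zeta_i(t):=\mathbb 1_{[U_i\le t]}/(1-e^{-t})$. Since $\mathbb P(U_i\le s\mid U_i\le t)=(1-e^{-s})/(1-e^{-t})$ for $s<t$, each $\zeta_i$ is a martingale of mean one as $t$ decreases. These martingales are independent, so a product of distinct ones is a martingale in their joint filtration. Summing such products over ordered $(L+1)$-tuples of distinct indices shows that
$$\Phi(t):=\frac{Y(t)\,(Y(t)-1)\cdots(Y(t)-L)}{(1-e^{-t})^{L+1}}$$
is a nonnegative martingale as $t$ decreases, with mean at most $n^{L+1}$.

Let $t_k=\epsilon(k-L)/n$. If $Y(t_k)\ge k$, then, because $1-e^{-t}\le t$,
$$\Phi(t_k)\ge\left(\frac{k-L}{t_k}\right)^{L+1}=\left(\frac n\epsilon\right)^{L+1}.$$
Doob's maximal inequality, applied along $t_n>\dots>t_{L+1}$, bounds the probability that this happens for some $k$ by $\epsilon^{L+1}$. ■
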